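# Near-Optimal Private Distributed Optimization with Heavy-Tailed Noise, and the Local Sample Size at Which Heterogeneity Stops Mattering

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods clip gradients both to control heavy-tailed noise and to obtain differential privacy. Known optimal guarantees for private federated optimization, however, assume convex Lipschitz losses, which excludes heavy tails and bounds the heterogeneity of the workers. We study composite smooth convex minimization and Lipschitz monotone variational inequalities in $\mathbb R^d$, with $n$ workers holding $m$ records each and an untrusted server. Only the averaged population problem has to be smooth and convex (monotone). The noise has a central moment of order $\alpha\in(1,2]$ bounded by $\sigma^\alpha$ at each point.

For $\varepsilon\le1$ and $m$ at least a logarithmic multiple of $1/\varepsilon$, we give record-level $(\varepsilon,\delta)$-private methods whose error is, with high probability,
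$$\widetilde O\Big(\sigma R\big[(nm)^{-\frac{\alpha-1}{\alpha}}+\rho_0^{\frac{\alpha-1}{\alpha}}+\rho_0\big]\Big),\qquad \rho_0=\frac{\sqrt d}{\varepsilon m\sqrt n},$$
where $R$ bounds the initial distance to a solution. No measure of heterogeneity appears, and the number of rounds is that of the corresponding noiseless method. For polynomially small $\delta$, this rate is optimal up to logarithms among all interactive protocols whenever it is nontrivial. We also show that, for large $n$ and polynomially small $\delta$, heterogeneity-free guarantees require a logarithmic number of records per worker.

## 1 Introduction

Gradient clipping gives stochastic methods good high-probability guarantees even when the noise has infinite variance (Gorbunov et al., 2020; Sadiev et al., 2023). In composite and distributed problems, local gradients do not vanish at the solution, so clipping them moves the solution. Gorbunov et al. (2024) resolve this by clipping the difference between a stochastic gradient and a learned shift. They name differential privacy as one reason for clipping on the workers, and leave that direction unstudied.

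The question is what accuracy is possible under their assumptions when the workers do not trust the server. Existing optimal results for this privacy model (Lowy & Razaviyayn, 2023; Gao et al., 2024) require every loss to be convex and $G$-Lipschitz. Their error is proportional to $G$, so it grows with the disagreement between workers even if each worker's data are noiseless. Under a moment assumption alone, $G$ may be infinite and the losses need not be convex.

We determine the optimal accuracy up to logarithms, provided that each worker has $\widetilde\Omega(1/\varepsilon)$ records and $\delta$ is polynomially small. Each worker runs the shift recursion to its fixed point and releases that point with Gaussian noise. All records are reused in every round. The main step is to show that the bias caused by this reuse is no larger, in order, than the bias already caused by clipping.

### 1.1 Setup

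**Notation.** We write $B_R(x)$ for a closed Euclidean ball and $\mathrm{clip}(\cdot,\lambda)$ for the projection onto $B_\lambda(0)$. The symbols $c$, $C$ and $O(\cdot)$ involve only universal constants, and $\widetilde O(\cdot)$ also hides logarithms.

**Considered problems.** Let $\Psi$ be a known proper closed convex function. We consider
$$\min_{x\in\mathbb R^d}\ \Phi(x)=f(x)+\Psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\mathbb E_{\xi\sim\mathcal D_i}f_\xi. \tag{1}$$
Worker $i$ holds records $\xi_{i1},\dots,\xi_{im}\sim\mathcal D_i$, and all $N=nm$ records are independent. We write $F_\xi,F_i,F$ for the gradients of $f_\xi,f_i,f$. In Section 4 these are general operators. The map $(\xi,x)\mapsto F_\xi(x)$ is measurable.

We are given $x^0\in\operatorname{dom}\Psi$ and $R\ge\|x^0-x^*\|$ for a solution $x^*$. Unless stated otherwise, $Q=B_{2R}(x^0)$. Heterogeneity is measured by $\zeta_*^2=\frac1n\sum_i\|F_i(x^*)\|^2$.

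**Privacy without a trusted server.** In a *protocol*, each message of a worker depends on its data, its own independent coins and the earlier messages. The transcript contains all messages and the server's coins, and it determines the output.

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and conversely. A protocol is *$(\varepsilon,\delta)$-private* if replacing any one record gives $(\varepsilon,\delta)$-close transcripts. This is inter-silo record-level privacy (Lowy & Razaviyayn, 2023), and it must hold for arbitrary datasets.

**Proximal operator.** We use $\mathrm{prox}_\gamma(x)=\arg\min_{y\in B_{2R}(x^0)}\{\gamma\Psi(y)+\frac12\|y-x\|^2\}$.

**Bounded central $\alpha$-th moment.** We use the noise model of Gorbunov et al. (2024).

**Assumption 1.1.** There are $\sigma>0$ and $\alpha\in(1,2]$ such that, for all $i$ and $x\in Q$,
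$$\mathbb E_{\xi\sim\mathcal D_i}F_\xi(x)=F_i(x),\qquad \mathbb E_{\xi\sim\mathcal D_i}\|F_\xi(x)-F_i(x)\|^\alpha\le\sigma^\alpha.$$

**Assumptions on $f$.** The remaining assumptions concern only the average.

**Assumption 1.2.** $F$ is $L$-Lipschitz on $Q$.

**Assumption 1.3.** $f$ is convex on $Q$.

The rates are expressed through
$$\rho_0=\frac{\sqrt d}{\varepsilon m\sqrt n},\qquad \mathcal E_0=\sigma\Big[N^{-\frac{\alpha-1}\alpha}+\rho_0^{\frac{\alpha-1}\alpha}+\rho_0\Big].$$

### 1.2 Our Contributions

Throughout, $\varepsilon\le1$.

- **Private methods for arbitrary heterogeneity.** If $m=\widetilde\Omega(1/\varepsilon)$, our methods reach error $\widetilde O(R\mathcal E_0)$ with high probability. They take $O(1+\sqrt{LR/\mathcal E_0})$ rounds for smooth convex minimization and $O(1+LR/\mathcal E_0)$ rounds for Lipschitz monotone variational inequalities. Restarts cover the strongly convex and quasi-strongly monotone cases.

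- **Tight rates.** For $\delta\le\min\{1/(nm^2),\varepsilon^2/d\}$, every private protocol has worst-case error $\Omega(\min\{LR^2,R\mathcal E_0\})$, whatever its number of rounds.

- **A threshold for heterogeneity.** For large $n$ and $\varepsilon m\le\min\{\frac12\ln(nd)-15,\ \ln\frac1{N\delta}\}$, no guarantee independent of $\zeta_*$ improves on the trivial order $LR^2$.

*Table 1. Error bounds for convex minimization, without logarithms.*

| Result | Private? | Conditions | Error |
|---|---|---|---|
| Gorbunov et al. (2024) | no | As. 1.1, smooth $f_i$ | $\frac{LR^2}{m^2}+\frac{R\zeta_*}{\sqrt n\,m^2}+\sigma RN^{-\frac{\alpha-1}\alpha}$ |
| Gao et al. (2024) | yes | convex $G$-Lipschitz $f_\xi$ | $GR(N^{-1/2}+\rho_0)$ |
| Asi et al. (2024), two moments | yes | $n=1$, convex $f_\xi$, $\mathbb E\sup_x\lVert F_\xi(x)\rVert^2\le G^2$ | $GR(N^{-1/2}+\rho_0^{1/2})$ |
| **Theorem 2.3** | yes | As. 1.1–1.3, $m=\widetilde\Omega(1/\varepsilon)$ | $R\mathcal E_0$ |
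| **Theorem 2.4** (lower bound) | yes | As. 1.1–1.3, small $\delta$ | $\min\{LR^2,R\mathcal E_0\}$ |

### 1.3 Closely Related Work

**Private federated optimization.** Lowy & Razaviyayn (2023) obtain optimal rates for identically distributed workers with convex Lipschitz losses, and Gao et al. (2024) extend them to heterogeneous workers. When $G$ is comparable to $\sigma$, their rate can be better than ours, because bounded noise is a smaller class. Clipping with error feedback is studied by Khirirat et al. (2023), and in private methods by Islamov et al. (2025, 2026). These works do not give the minimax rate under Assumption 1.1.

**Privacy with heavy tails.** With a trusted curator, Kamath et al. (2022), Asi et al. (2024) and Lowy (2026) study heavy-tailed convex losses. The near-optimal rates in the last two works use moments of the Lipschitz constant of a loss, that is, of a supremum over $x$. Khah et al. (2025) analyze private clipped SGD on one node. Ng et al. (2026) obtain minimax rates for federated heavy-tailed mean estimation with a common inlier distribution. Appendix A credits the techniques we borrow.

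## 2 Main Results

**Failure of the naïve approaches.** Clipping raw gradients with small bias needs $\lambda$ to exceed typical values of $\|F_i(x)\|$, so the privacy noise grows with the heterogeneity. Shifts address this, but their existing analysis uses fresh records in each round. Splitting $m$ records over $K$ rounds raises the sensitivity of a message from order $\lambda/m$ to order $K\lambda/m$. Reusing all records costs only a factor $\sqrt K$ through composition.

Reuse, however, makes the query points depend on the data, whereas Assumption 1.1 controls the noise only at fixed points. The usual remedy is the stability of minimizing convex losses, which is unavailable here.

**Non-implementable solution.** A worker who knew $F_i(x)$ could add Gaussian noise to
$$F_i(x)+\frac1m\sum_{j=1}^m\mathrm{clip}\big(F_{\xi_{ij}}(x)-F_i(x),\lambda\big).$$
This vector has sensitivity $2\lambda/m$ and, at a fixed $x$, bias at most $\sigma^\alpha/\lambda^{\alpha-1}$. Averaged over workers and rounds, the added noise has size about $\lambda\rho_0$. Balancing the two suggests the rate $\sigma\rho_0^{(\alpha-1)/\alpha}$.

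**The private shift oracle.** We replace $F_i(x)$ by a self-consistent shift. For $g=(g_1,\dots,g_m)$, let $h(g)$ be the least-norm fixed point of
$$T_g(h)=h+\frac1m\sum_{j=1}^m\mathrm{clip}(g_j-h,\lambda). \tag{2}$$
The fixed points are the minimizers of a coercive convex Huber loss, so $h(g)$ exists.

Fix the number of rounds $K$, and let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$. Set
$$A=\ln\frac{20}\beta,\qquad \Lambda=3\ln\frac{10NK}{\delta\beta},\qquad \rho=\frac{\sqrt{(d+A)\Lambda}}{\varepsilon m\sqrt n},$$
$$p=\min\Big\{\frac1{1400},\max\Big\{\rho,\frac AN\Big\}\Big\},\qquad \lambda=8\sigma p^{-1/\alpha},\qquad s=\frac{108\lambda\sqrt{K\Lambda}}{\varepsilon m}.$$
We require
$$m\ge1400\,\Lambda/\varepsilon, \tag{3}$$
which implies $p\ge A/N$. Each worker first draws a Laplace variable $\nu_0\sim\mathrm{Lap}(4/\varepsilon)$. On receiving the query $x_t$, worker $i$ does the following.

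1. Compute $g_j=F_{\xi_{ij}}(x_t)$ and $q=\frac1m\#\{j<l:\|g_j-g_l\|>\lambda/4\}$.
2. Draw $\nu_t\sim\mathrm{Lap}(8/\varepsilon)$. If $q+\nu_t>m/16+\nu_0$, announce "stop" and never reply again.
3. Otherwise send $h(g)+\mathcal N(0,s^2I)$.

The server averages the replies into $\hat g_t$. If any worker stops, it outputs $x^0$. We write
$$\hat g_t=F(x_t)+b_t+Z_t,$$
where $Z_t\sim\mathcal N(0,\frac{s^2}nI)$ is the average of the added noise. Finally, put
$$\Gamma=108\lambda\rho,\qquad \mathcal E=\sigma\Big[(A/N)^{\frac{\alpha-1}\alpha}+\rho^{\frac{\alpha-1}\alpha}+\rho\Big]=\widetilde O(\mathcal E_0).$$
Considering the cases $\rho\le1/1400$ and $\rho>1/1400$ separately gives $\lambda p+\Gamma=O(\mathcal E)$.

**Theorem 2.1 (Privacy).** *Under (3), the $K$ replies of each worker are jointly $(\varepsilon,\delta)$-private. This holds for arbitrary data and any behavior of the server and the other workers.*

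**Theorem 2.2 (Accuracy under reuse).** *Let Assumption 1.1 and (3) hold. Let each $x_t\in Q$ be a fixed function of $\hat g_1,\dots,\hat g_{t-1}$. Let $u_1,\dots,u_K\in B_1(0)$ be fixed functions of the whole sequence $\hat g_1,\dots,\hat g_K$. With probability at least $1-\beta/2$, no worker stops and*
$$\frac1K\sum_{t=1}^K\langle b_t,u_t\rangle\le86\lambda p.$$

The directions $u_t$ may depend on future answers. This lets us treat $b_t$ as a small deterministic error in the optimization analysis. Both theorems are proved in Appendix C.

**Acceleration.** We combine the oracle with the Similar Triangles Method (Gasnikov & Nesterov, 2016). Let $y^0=z^0=x^0$, $\gamma_k=\gamma k$ and $S_k=\gamma k(k+1)/2$. For $k=1,\dots,K$, the method Private-SSTM-shift computes
$$x_k=\frac{S_{k-1}y^{k-1}+\gamma_kz^{k-1}}{S_k},\qquad z^k=\mathrm{prox}_{\gamma_k}(z^{k-1}-\gamma_k\hat g_k),\qquad y^k=\frac{S_{k-1}y^{k-1}+\gamma_kz^k}{S_k}.$$

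**Theorem 2.3 (Convergence of Private-SSTM-shift).** *Let Assumptions 1.1–1.3 and (3) hold, and let $\gamma=\min\{\frac1{4L},\frac R{K^2\Gamma}\}$. The method is $(\varepsilon,\delta)$-private, and with probability at least $1-\beta$,*
$$\Phi(y^K)-\Phi(x^*)=O\Big(\frac{LR^2}{K^2}+R\mathcal E\Big).$$
*In particular, $K=\lceil\sqrt{LR/\mathcal E_0}\rceil$ rounds give error $\widetilde O(R\mathcal E_0)$.*

*Sketch of the proof.* In the usual potential argument, $b_k$ appears only through $\gamma_k\langle b_k,x^*-z^k\rangle$. Theorem 2.2 bounds the sum of these terms. The remaining random terms involve only the Gaussian noise. See Appendix D. ∎

**Lower bounds.** Both lower bounds use $\Psi\equiv0$, $x^0=0$ and the losses
$$f_\xi(x)=\tfrac\mu2\|x\|^2-\langle\xi,x\rangle. \tag{4}$$

**Theorem 2.4 (Optimality).** *Let $\varepsilon\le1$, $\delta\le\min\{1/(nm^2),\varepsilon^2/d\}$ and $\mu,R>0$. For every $(\varepsilon,\delta)$-private protocol there is an instance (4) with identically distributed workers, satisfying Assumption 1.1 and $\|x^*\|\le R$, on which the output $\hat x$ obeys*
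$$\|\hat x-x^*\|\ge c\min\{R,\mathcal E_0/\mu\}$$
*with probability at least $1/200$. For $\mu=\min\{L,\mathcal E_0/R\}$, this gives $f(\hat x)-f(x^*)\ge c'\min\{LR^2,R\mathcal E_0\}$.*

**Theorem 2.5 (Heterogeneity matters for small $m$).** *Let $\varrho=\min\{1,e^{-\varepsilon m}\sqrt{d/n}\}$. Suppose that $n\varrho\ge2\cdot10^6$ and $\delta\le e^{-\varepsilon m}/N$. For all $L,R,\zeta>0$ and every $(\varepsilon,\delta)$-private protocol, there is a noiseless instance (4) with $\mu\le L$, $\|x^*\|\le R$ and $\zeta_*\le\zeta$ on which*
$$f(\hat x)-f(x^*)\ge c\min\{LR^2,\ R\zeta\sqrt\varrho\}$$
*with probability at least $1/400$.*

The proofs are in Appendix E.

**Discussion of the results.** Theorem 2.5 applies whenever $n\ge2\cdot10^6$ and
$$\varepsilon m\le\min\big\{\tfrac12\ln(nd)-15,\ \ln\tfrac1{N\delta}\big\}.$$
For large $\zeta$, no protocol then improves in order on returning $x^0$. Once $\varepsilon m\ge1400\Lambda$, the bound of Theorem 2.3 does not involve $\zeta_*$ at all. If $m$, $K$, $1/\delta$ and $1/\beta$ are polynomially bounded in $n$, and $\delta\le N^{-2}$, both conditions place the threshold at $m=\Theta(\ln n/\varepsilon)$.

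Theorems 2.3 and 2.4 also describe the benefit of parallelism. The statistical term depends on $nm$, which is the linear speed-up of the non-private theory. The privacy term depends only on $m\sqrt n$.

**Remark 2.6 (Limitations).** The methods use $\sigma,\alpha,L,R$, and we have not optimized the constants. Each round evaluates all local records and their pairwise distances. We analyze the exact fixed point of (2); on concentrated data, iterating (2) from a central data point converges to it geometrically (Lemma B.1). We do not determine the minimax rate below the threshold.

## 3 On the Proofs Structure

Privacy is calibrated to the largest possible influence of a record, which has order $\lambda/m$. The bias from reuse depends instead on the typical influence. For a record $r=(i,j)$, define
$$e_r(x)=F_{\xi_{ij}}(x)-F_i(x),\qquad w_r(x)=\min\Big\{1,\frac{64\|e_r(x)\|^2}{\lambda^2}\Big\},\qquad \bar w_r=\frac1K\sum_{t=1}^Kw_r(x_t).$$
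Because $\alpha\le2$, at each fixed $x\in Q$ we have
$$\mathbb E\,w_r(x)\le(8\sigma/\lambda)^\alpha=p. \tag{5}$$

The proof of Theorem 2.2 has three steps.

1. Removing the noise of record $r$ changes the log-likelihood of the answers by $O(\sqrt{\bar w_r+p})$ with high probability.
2. This implies $\sum_r\bar w_r=O(Np)$, although the query points are adaptive.
3. The contribution of record $r$ to the sum in Theorem 2.2 is $O(\lambda\sqrt{\bar w_r+p}/N)$. Its bias is bounded by the product of this contribution and the change in log-likelihood. These products sum to $O(\lambda p)$.

The quantity $\lambda p$ has the order of the clipping bias $\sigma^\alpha/\lambda^{\alpha-1}$.

## 4 Extensions for Variational Inequalities

Now let $F=\frac1n\sum_iF_i$ be a general operator. We seek $x^*$ such that
$$\langle F(x^*),x-x^*\rangle+\Psi(x)-\Psi(x^*)\ge0\quad\text{for all }x.$$
The error of a point $y$ is
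$$\mathrm{Gap}_R(y)=\max_{u\in B_R(x^*)}\{\langle F(u),y-u\rangle+\Psi(y)-\Psi(u)\}.$$

Let $K$ be even. For $k=1,\dots,K/2$, the method Private-SEG-shift queries the oracle at $x^{k-1}$ and then at $y^k$, where
$$y^k=\mathrm{prox}_\gamma(x^{k-1}-\gamma\hat g_{2k-1}),\qquad x^k=\mathrm{prox}_\gamma(x^{k-1}-\gamma\hat g_{2k}).$$
It returns the average $\bar y$ of the points $y^k$.

**Theorem 4.1 (Convergence of Private-SEG-shift).** *Let Assumptions 1.1, 1.2 and (3) hold, and let $\gamma=\min\{\frac1{2L},\frac R{K\Gamma}\}$. The method is $(\varepsilon,\delta)$-private. Each of the following bounds holds with probability at least $1-\beta$.*

***Case 1.*** *If $F$ is monotone on $Q$, then $\mathrm{Gap}_R(\bar y)=O(LR^2/K+R\mathcal E)$.*

***Case 2.*** *If $F$ is quasi-strongly monotone, that is, $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $Q$, then $\mu\|\bar y-x^*\|^2=O(LR^2/K+R\mathcal E)$.*

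**Corollary 4.2 (Restarts).** *Let Assumptions 1.1 and 1.2 hold on $\mathbb R^d$. Suppose that $F$ is $\mu$-quasi-strongly monotone on $\mathbb R^d$ and $K=2\lceil CL/\mu\rceil$, or that $f$ is $\mu$-strongly convex and $K=\lceil C\sqrt{L/\mu}\rceil$, with $C$ large enough. For $J\ge1$, let $\mathcal E_J$ be $\mathcal E$ with $(m,\beta)$ replaced by $(\lfloor m/J\rfloor,\beta/J)$, and assume (3) for these values. Then an $(\varepsilon,\delta)$-private protocol with $JK$ rounds achieves*
$$\|\hat x-x^*\|^2\le2^{-J}R^2+O(\mathcal E_J^2/\mu^2)$$
*with probability at least $1-\beta$.*

For small $\delta$, Theorem 2.4 shows that the noise terms in Case 1, and in Corollary 4.2 with logarithmic $J$, are optimal up to logarithms whenever they are nontrivial. For the gap, note that on (4) the inequality $\|\hat x-x^*\|\ge cR$ with $c\le1$ implies $\mathrm{Gap}_R(\hat x)\ge c^2\mu R^2/4$. To see this, take $u$ at distance $cR/2$ from $x^*$ in the direction of $\hat x$.

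## A Extra Related Work

**Robust centers and private tests.** The fixed point of (2) is Huber's (1964) estimator. The iteration is the centered clipping of Karimireddy et al. (2021), and it is a full-batch form of the shift update of Gorbunov et al. (2024). Zhao et al. (2024) use Huber's estimator for private mean estimation. Testing stability before a release is due to Dwork & Lei (2009), and pairwise concentration scores appear in Tsfadia et al. (2022). Asi & Liu (2023) monitor such a score across iterations with one sparse-vector test, as we do.

**Reuse of data.** Dwork et al. (2015) showed that privacy controls the bias of adaptive queries. Feldman & Steinke (2018) obtained variance-sensitive bounds in expectation from average leave-one-out divergence, and Section 3 builds on their idea. Our passage to tail bounds is in the style of Chatterjee (2007).

**Lower bounds.** Rare large records are the standard hard case under moment constraints (Barber & Duchi, 2014). The use of the van Trees inequality under federated privacy follows Cai et al. (2024).

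## B Auxiliary and Technical Results

**Sparse vector test** (Dwork & Roth, 2014, Theorem 3.23). Consider a sequence of queries of sensitivity $1$. Add $\mathrm{Lap}(2/\varepsilon')$ noise once to a threshold and fresh $\mathrm{Lap}(4/\varepsilon')$ noise to each query. The index of the first noisy query above the noisy threshold is $(\varepsilon',0)$-private.

**Gaussian bounds.** Let $M$ be a sum of conditionally centered Gaussian increments whose conditional variances sum to $V$. The exponential supermartingale gives, for fixed $u,v>0$,
$$\mathbb P\{M\ge\sqrt{2uv},\ V\le v\}\le e^{-u}. \tag{6}$$
Also $\mathbb P\{\chi_k^2>2k+3u\}\le e^{-u}$ (Laurent & Massart, 2000). Since $s^2(d+A)/n=K\Gamma^2$, each of the bounds
$$\sum_t\|Z_t\|^2\le3K^2\Gamma^2,\qquad \Big\|\sum_{t\text{ even}}Z_t\Big\|\le2K\Gamma,\qquad \sum_t\langle Z_t,v_t\rangle\le2K\Gamma \tag{7}$$
fails with probability at most $\beta/20$. Here $v_t\in B_1(0)$ is any given predictable sequence.

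**Lemma B.1 (Properties of the shift).** *Suppose that $k<m/3$ of the vectors $g_j$ lie outside $B_{\lambda/4}(z)$. Then $T_g$ has a unique fixed point, $\|h(g)-z\|\le3\lambda/4$, and*
$$\Big\|h(g)-z-\frac1m\sum_{j:\,\|g_j-z\|\le\lambda/4}(g_j-z)\Big\|\le\frac{7\lambda k}{4m}. \tag{8}$$
*If $g'$ differs from $g$ only in entry $j$ and also has fewer than $m/3$ entries outside that ball, then*
$$\|h(g)-h(g')\|\le\frac3{2m}\min\{\|g_j-g_j'\|,2\lambda\}. \tag{9}$$

*Proof.* The map $T_g$ is the average of the maps $h\mapsto h+\mathrm{clip}(g_j-h,\lambda)$. Each is $1$-Lipschitz, because the identity minus a convex projection is nonexpansive.

Let $h\in B_{3\lambda/4}(z)$. If $g_j\in B_{\lambda/4}(z)$, the $j$-th map equals $g_j$. Otherwise its value is within $7\lambda/4$ of $z$. Therefore
$$\|T_g(h)-z\|\le\Big(\frac14+\frac{3k}{2m}\Big)\lambda<\frac{3\lambda}4,$$
and $T_g$ is a $\frac13$-contraction on this ball. It has exactly one fixed point there, which lies in the interior. The set of all fixed points is convex, so there is no other.

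Evaluating the terms of $T_g$ at $h(g)$ gives (8). For (9), use
$$\|h(g)-h(g')\|\le\tfrac13\|h(g)-h(g')\|+\|T_g(h(g'))-T_{g'}(h(g'))\|,$$
where the last term is at most $\min\{\|g_j-g'_j\|,2\lambda\}/m$. ∎

## C Missing Proofs for the Private Shift Oracle

Call a worker's Laplace variables *small* if all $K+1$ of them are at most $m/64$ in absolute value. By (3), this fails with probability at most $(K+1)e^{-\varepsilon m/512}\le(K+1)e^{-\Lambda}$. When they are small, the test passes if $q\le m/32$, and it passes only if $q\le m/8$.

### C.1 Proof of Theorem 2.1

Fix a worker, two neighboring datasets, and the coins of all other parties. The queries are then functions of the worker's earlier replies. The density of a sequence of replies is a product of two factors: the probability of the test outcomes for the corresponding queries, and the Gaussian densities of the released vectors.

The score $q$ has sensitivity at most $1$. By the sparse vector test, the first factor changes by a ratio of at most $e^{\varepsilon/2}$.

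Run the worker on the first dataset, and suppose that its Laplace variables are small. In each round with a release, $q\le m/8$. So some $g_j$ has at most $2q\le m/4$ entries farther than $\lambda/4$ from it. Since $m/4+1<m/3$, inequality (9) with $z=g_j$ shows that the shifts of the two datasets differ by at most $3\lambda/m$.

On this event, the log-ratio of the Gaussian factors equals $M+V/2$. Here $M$ is the Gaussian martingale formed from the released rounds in which the shifts differ by at most $3\lambda/m$, and its total conditional variance satisfies
$$V\le\frac{9K\lambda^2}{m^2s^2}=\frac{\varepsilon^2}{36^2\Lambda}.$$
By (6), $M+V/2\le\varepsilon/2$ except with probability $e^{-\Lambda}$. The full log-likelihood ratio thus exceeds $\varepsilon$ with probability at most $(K+2)e^{-\Lambda}\le\delta$. Exchanging the datasets completes the proof. ∎

### C.2 Proof of Theorem 2.2

**An ideal process.** Let
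$$W_i(x)=\sum_{j=1}^mw_{(i,j)}(x),\qquad \chi(W)=\min\{1,\max\{0,2-32W/m\}\}.$$
Note that $W_i(x)$ bounds the number of records of worker $i$ with $\|e_r(x)\|>\lambda/8$. Let $h_i(x)$ be the worker's shift at $x$. In the ideal process there are no tests, and worker $i$ adds its Gaussian noise to
$$h_i^*(x)=F_i(x)+\chi(W_i(x))\big(h_i(x)-F_i(x)\big).$$
If $W_i(x)\le m/32$, then $h_i^*(x)=h_i(x)$ and $q\le m/32$. We analyze the ideal process and couple it with the real one at the end.

Replacing the noise $e_r(x)$ of one record by zero changes $h_i^*(x)$ by at most
$$27\lambda\sqrt{w_r(x)}/m. \tag{10}$$
Indeed, $W_i$ changes by $w_r\le1$. If both values of $\chi$ vanish, nothing changes. Otherwise both configurations have at most $m/16+1<m/3$ entries outside $B_{\lambda/4}(F_i(x))$. Lemma B.1 then bounds the change by
$$\frac{32w_r}m\cdot\frac{3\lambda}4+\frac3{2m}\min\{\|e_r\|,2\lambda\},$$
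and $\min\{\|e_r\|,2\lambda\}\le2\lambda\sqrt{w_r}$.

Let $\tau=(\hat g_1,\dots,\hat g_K)$, and let $P$ be the joint law of the data and $\tau$ in the ideal process. Let $P_r$ be their law when the replies are computed with $e_r$ replaced by zero. Under $P_r$, the record $\xi_r$ is independent of the pair formed by $\tau$ and the other records. Write $\mathbb E$ and $\mathbb E_r$ for the two expectations, and set
$$\ell_r=\ln\frac{dP}{dP_r},\qquad \eta=2Ne^{-\Lambda},\qquad E_r=\Big\{|\ell_r|\le\tfrac12\sqrt{\bar w_r+p}\Big\}.$$
Under both laws, $\bar w_r$ is computed from the actual record $\xi_r$. On $E_r$ we have $|\ell_r|\le1$.

**Lemma C.1.** *$P(E_r^c)\le\eta$ and $P_r(E_r^c)\le\eta$.*

*Proof.* Condition on the data. Under either law, $\ell_r=M\pm V/2$, where $M$ is a Gaussian martingale with total conditional variance $V$. By (10),
$$V\le\frac n{s^2}\sum_{t=1}^K\frac{27^2\lambda^2w_r(x_t)}{N^2}=\frac{\varepsilon^2\bar w_r}{16n\Lambda}\le\frac{\bar w_r}{16\Lambda}.$$
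Apply (6) to $\pm M$ with $u=\Lambda$ and $v=k/(16\Lambda N)$ for $k=1,\dots,N$. Except with probability $\eta$, we get $|M|\le\sqrt{(\bar w_r+1/N)/8}$. The claim follows from $p\ge1/N$ and $V/2\le\bar w_r/32$. ∎

For $H\in\mathbb R$ and $u\ge1$, define $G(y)=\min\{1,e^{y-H-u}\}$. This function is nondecreasing, $\ln G$ is $1$-Lipschitz, and
$$(y-H)G(y)\ge\mathbf 1\{y\ge H+u\}-e^{-u}\quad\text{for all }y. \tag{11}$$

**Lemma C.2 (Nonnegative sums).** *Let $I$ be a set of records. For $r\in I$, let $\psi_r(\xi,\tau)\in[0,1]$ have mean at most $p$ over a fresh copy of $\xi_r$, for every fixed $\tau$. Then $X=\sum_{r\in I}\psi_r(\xi_r,\tau)$ satisfies, for all $u\ge1$,*
$$P\{X\ge21|I|p+u\}\le e^{-u}+2N\eta.$$

*Proof.* Take $H=e^3|I|p\le21|I|p$. Under $P_r$, the record $\xi_r$ is independent of $(X-\psi_r,\tau)$. Using $G(X)\le eG(X-\psi_r)$, and Lemma C.1 twice,
$$\begin{aligned}\mathbb E[\psi_rG(X)]&\le\eta+e^2\,\mathbb E_r[\psi_rG(X-\psi_r)]\\&\le\eta+e^2p\,\mathbb E_r[G(X-\psi_r)]\\&\le\eta+e^2p\big(\eta+e\,\mathbb E[G(X)]\big).\end{aligned}$$
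Since $e^2p\le1$, summing over $r$ gives $\mathbb E[(X-H)G(X)]\le2N\eta$. Now apply (11). ∎

By (5), the lemma applies to each $W_i(x_t)$ and to $\bar W=\sum_r\bar w_r$.

**Lemma C.3 (Centered sums).** *For every record $r$ and every fixed $\tau$, let $\varphi_r(\xi,\tau)$ have mean zero over a fresh copy of $\xi_r$. Assume that $|\varphi_r(\xi_r,\tau)|\le\frac12\sqrt{\bar w_r+p}$. Then $Y=\sum_r\varphi_r(\xi_r,\tau)$ satisfies, for all $u\ge1$,*
$$P\{Y\ge44Np+3u\}\le3e^{-u}+6N^2\eta.$$

*Proof.* Take $H=44Np+2u$. Independence under $P_r$ gives
$$\mathbb E[\varphi_rG(Y-\varphi_r)e^{-\ell_r}]=\mathbb E_r[\varphi_rG(Y-\varphi_r)]=0.$$
Hence
$$\mathbb E[\varphi_rG(Y)]=\mathbb E\big[\varphi_r\big(G(Y)-G(Y-\varphi_r)e^{-\ell_r}\big)\big].$$

On $E_r$, we have $G(Y-\varphi_r)e^{-\ell_r}=G(Y)e^z$ with $|z|\le\sqrt{\bar w_r+p}\le\sqrt2$. In this range $|1-e^z|\le4|z|$, so the integrand is at most $2(\bar w_r+p)G(Y)$. The complement of $E_r$ contributes at most $P(E_r^c)+P_r(E_r^c)\le2\eta$. Summing over $r$,
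$$\mathbb E[YG(Y)]\le2\,\mathbb E[(\bar W+Np)G(Y)]+2N\eta.$$

Since $\bar W\le N$, integrating the tail in Lemma C.2 gives
$$\mathbb E(\bar W-21Np-u)_+\le e^{-u}+2N^2\eta.$$
Therefore $\mathbb E[(Y-H)G(Y)]\le2e^{-u}+6N^2\eta$, and (11) finishes the proof. ∎

**Completion of the proof.** Let $\tilde e_r(x)=e_r(x)\mathbf 1\{\|e_r(x)\|\le\lambda/4\}$, and let $a_r(x)$ be its mean at a fixed $x$. Since $e_r(x)$ is centered,
$$\|\tilde e_r(x)\|\le\tfrac\lambda4\sqrt{w_r(x)},\qquad \|a_r(x)\|\le\sigma^\alpha(4/\lambda)^{\alpha-1}\le\lambda p/4.$$
Define
$$\varphi_r=\frac1{\lambda K}\sum_{t=1}^K\langle\tilde e_r(x_t)-a_r(x_t),u_t\rangle.$$
The vectors $x_t$ and $u_t$ are functions of $\tau$, so $\varphi_r$ is centered for each fixed $\tau$. By Jensen's inequality,
$$|\varphi_r|\le\tfrac14(\sqrt{\bar w_r}+p)\le\tfrac12\sqrt{\bar w_r+p}.$$

Apply Lemma C.2 with $u=\Lambda$ to every $W_i(x_t)$. Apply Lemmas C.2 and C.3 with $u=A\le Np$ to $\bar W$ and $Y$. We obtain
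$$W_i(x_t)\le21mp+\Lambda\le m/32\ \text{ for all }i,t,\qquad \bar W\le22Np,\qquad Y\le47Np.$$
The probability that one of these bounds fails, or that some worker's Laplace variables are not small, is at most
$$nK(e^{-\Lambda}+2N\eta)+4e^{-A}+2N\eta+6N^2\eta+n(K+1)e^{-\Lambda}\le\beta/2.$$

Run the real and ideal processes with the same data and Gaussian variables. Outside the failure event, induction on $t$ shows that they coincide and that no worker stops. By (8) with $z=F_i(x_t)$,
$$\frac1K\sum_t\langle b_t,u_t\rangle\le\frac{\lambda Y}N+\frac{\lambda p}4+\frac{7\lambda\bar W}{4N}\le86\lambda p.\qquad∎$$

## D Missing Proofs for the Optimization Methods

Privacy follows from Theorem 2.1. All iterates lie in $Q$, which has diameter $4R$. We use the standard inequality for $x^+=\mathrm{prox}_\gamma(x-\gamma g)$ and $u\in Q$:
$$2\gamma\big(\langle g,x^+-u\rangle+\Psi(x^+)-\Psi(u)\big)\le\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2. \tag{12}$$

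### D.1 Proof of Theorem 2.3

We have $y^k-x_k=\frac{\gamma_k}{S_k}(z^k-z^{k-1})$ and $L\gamma_k^2/S_k\le\frac12$. Smoothness of $f$ and convexity of $f$ and $\Psi$ give
$$S_k\Phi(y^k)\le S_{k-1}\Phi(y^{k-1})+\gamma_k\big[f(x^*)+\langle F(x_k),z^k-x^*\rangle+\Psi(z^k)\big]+\tfrac14\|z^k-z^{k-1}\|^2.$$
Let $V_k=S_k(\Phi(y^k)-\Phi(x^*))+\frac12\|z^k-x^*\|^2$. Substitute $F(x_k)=\hat g_k-b_k-Z_k$, apply (12), and use
$$\gamma_k\langle Z_k,z^{k-1}-z^k\rangle\le\gamma_k^2\|Z_k\|^2+\tfrac14\|z^k-z^{k-1}\|^2.$$
This yields
$$V_k-V_{k-1}\le\gamma_k^2\|Z_k\|^2+\gamma_k\langle Z_k,x^*-z^{k-1}\rangle+\gamma_k\langle b_k,x^*-z^k\rangle.$$

Apply Theorem 2.2 with $u_k=k(x^*-z^k)/(4RK)$, and (7) with $v_k=k(x^*-z^{k-1})/(4RK)$. With probability at least $1-\beta$,
$$V_K\le\tfrac12R^2+3\gamma^2K^4\Gamma^2+O(\gamma K^2R\mathcal E).$$
Dividing by $S_K\ge\gamma K^2/2$ and inserting $\gamma$ proves the claim. ∎

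### D.2 Proof of Theorem 4.1

We follow the mirror-prox argument (Juditsky et al., 2011). Fix $k$ and write $x=x^{k-1}$, $y=y^k$ and $x^+=x^k$. Let $\hat g,b,Z$ belong to round $2k-1$, and let $\hat g',b',Z'$ belong to round $2k$.

Apply (12) to the first step with comparator $x^+$, and to the second step with comparator $u\in Q$. Adding the two inequalities gives
$$\langle\hat g',y-u\rangle+\Psi(y)-\Psi(u)\le\frac{\|x-u\|^2-\|x^+-u\|^2-\|y-x\|^2-\|x^+-y\|^2}{2\gamma}+\langle\hat g-\hat g',x^+-y\rangle.$$
By $\gamma\le1/(2L)$ and Young's inequality,
$$\langle F(x)-F(y),x^+-y\rangle\le\frac{\|y-x\|^2+\|x^+-y\|^2}{4\gamma},$$
$$\langle Z-Z',x^+-y\rangle\le\gamma\|Z-Z'\|^2+\frac{\|x^+-y\|^2}{4\gamma}.$$
Consequently,
$$\begin{aligned}\langle F(y),y-u\rangle+\Psi(y)-\Psi(u)\le{}&\frac{\|x-u\|^2-\|x^+-u\|^2}{2\gamma}+\gamma\|Z-Z'\|^2\\&+\langle Z',u-x^0\rangle+\langle Z',x^0-y\rangle\\&+\langle b,x^+-y\rangle+\langle b',u-x^+\rangle.\end{aligned}$$

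Let $u$ be a measurable function of the answers with values in $Q$, and average over $k$. The bounds (7) control the Gaussian terms, since $y$ is determined before $Z'$ is drawn. Theorem 2.2 controls the last line. With probability at least $1-\beta$,
$$\frac2K\sum_k\big[\langle F(y^k),y^k-u\rangle+\Psi(y^k)-\Psi(u)\big]=O\Big(\frac{R^2}{\gamma K}+\gamma K\Gamma^2+R\mathcal E\Big)=O\Big(\frac{LR^2}K+R\mathcal E\Big).$$

In Case 1, take $u\in B_R(x^*)\subseteq Q$ to be a measurably chosen maximizer in $\mathrm{Gap}_R(\bar y)$. It depends on the data only through the answers. By monotonicity and convexity of $\Psi$, the left side is at least $\mathrm{Gap}_R(\bar y)$.

In Case 2, take $u=x^*$. Each summand is at least $\mu\|y^k-x^*\|^2$, and Jensen's inequality applies. ∎

### D.3 Proof of Corollary 4.2

Split each dataset into $J$ blocks of size $\lfloor m/J\rfloor$. Stage $j$ runs the appropriate method on block $j$. It starts from the previous output, with a radius $R_{j-1}$ defined below and $R_0=R$. Each record is used in one stage only, so the protocol is $(\varepsilon,\delta)$-private.

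Block $j$ is independent of the earlier stages. Suppose that the starting point of stage $j$ is within $R_{j-1}$ of $x^*$. We apply Theorem 4.1 (Case 2), or Theorem 2.3 together with strong convexity. With conditional probability at least $1-\beta/J$, the output $\hat x_j$ satisfies
$$\|\hat x_j-x^*\|^2\le\frac{R_{j-1}^2}4+\frac{C'R_{j-1}\mathcal E_J}\mu\le\frac{R_{j-1}^2}2+\frac{C'^2\mathcal E_J^2}{\mu^2}=:R_j^2.$$
Unrolling this recursion and taking a union bound proves the claim. ∎

## E Missing Proofs for the Lower Bounds

**Lemma E.1 (Mean estimation).** *Consider an $(\varepsilon,\delta)$-private protocol with any $\varepsilon>0$ and with output $\hat v\in\mathbb R^d$. Put*
$$\varrho=\frac{\sqrt d}{(e^\varepsilon-1)m\sqrt n},\qquad p_0=\min\{1,\varrho\},\qquad H=\max\{1,\varrho\},$$
*and assume that $\delta\le1/(nm^2H^2)$. For every $a>0$ there is a law of $\xi$ with*
$$\|\mathbb E\xi\|\le a,\qquad (\mathbb E\|\xi-\mathbb E\xi\|^\alpha)^{1/\alpha}\le\frac{4a}{p_0^{1-1/\alpha}H}\quad\text{for all }\alpha\in(1,2],$$
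*such that $\mathbb P\{\|\hat v-\mathbb E\xi\|\ge a/6\}\ge1/200$ when all records are drawn from this law.*

*Proof.* **The family.** For $\theta\in[-H,H]^d$, let $\xi=\kappa B(\theta+\omega)$. Here $B\sim\mathrm{Bernoulli}(p_0)$, the vector $\omega$ has independent $\mathrm{Lap}(1)$ coordinates, and $\kappa=a/(p_0H\sqrt d)$. Then $\mathbb E\xi=\kappa p_0\theta$ has norm at most $a$.

If $p_0=1$, the centered $L^\alpha$ norm is at most $\kappa\sqrt{2d}$. Otherwise $H=1$, and it is at most $2\kappa p_0^{1/\alpha}\sqrt{3d}$. In both cases the moment bound holds.

The score of a record with respect to $\theta$ is $\mathsf s(\xi)=B\,\mathrm{sign}(\omega)$. It is centered, satisfies $\|\mathsf s\|\le\sqrt d$, and obeys $\mathbb E|\langle v,\mathsf s\rangle|\le p_0\|v\|$ for every fixed $v$.

**One worker.** Let $P,P'$ be $(\varepsilon,\delta)$-close. As measures,
$$|P-P'|\le(e^\varepsilon-1)P'+(P-e^\varepsilon P')_++(P'-e^\varepsilon P)_+.$$
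The last two terms have mass at most $\delta$ and are dominated by $P$ and $P'$, respectively. By Cauchy–Schwarz, every square-integrable $\phi$ satisfies
$$\mathbb E_P\phi-\mathbb E_{P'}\phi\le(e^\varepsilon-1)\mathbb E_{P'}|\phi|+\sqrt\delta\big(\|\phi\|_{L^2(P)}+\|\phi\|_{L^2(P')}\big). \tag{13}$$

Fix $\theta$, let $\Pi$ be the transcript, and put $U_i=\mathbb E_\theta[\sum_j\mathsf s(\xi_{ij})\mid\Pi]$. If $\xi'$ is an independent record, the laws of $(\Pi,\xi_{ij})$ and $(\Pi,\xi')$ are $(\varepsilon,\delta)$-close. Applying (13) to $\phi=\langle U_i,\mathsf s(\xi)\rangle$ gives
$$\mathbb E_\theta\|U_i\|^2=\sum_j\mathbb E_\theta\langle U_i,\mathsf s(\xi_{ij})\rangle\le m\big((e^\varepsilon-1)p_0+2\sqrt{\delta d}\big)\big(\mathbb E_\theta\|U_i\|^2\big)^{1/2}.$$
Since $p_0H=\varrho$, both $(e^\varepsilon-1)p_0$ and $\sqrt{\delta d}$ are at most $\sqrt d/(m\sqrt nH)$. Hence $\mathbb E_\theta\|U_i\|^2\le9d/(nH^2)$.

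**All workers.** The datasets and coins of different workers are initially independent. Each message conditions on a function of one worker's variables, so they remain independent given $\Pi$. For $i\ne i'$, the quantity $\mathbb E_\theta\langle U_i,U_{i'}\rangle$ therefore equals the expected inner product of the two total scores, which is zero. Thus $U=\sum_iU_i$ satisfies $\mathbb E_\theta\|U\|^2\le9d/H^2$.

**The van Trees step.** Give $\theta$ the density
$$\varpi(\theta)=\prod_{k=1}^dH^{-1}\cos^2\frac{\pi\theta_k}{2H},\qquad\text{for which}\qquad \mathbb E\|\nabla\ln\varpi\|^2=\frac{\pi^2d}{H^2}.$$
Let $\hat\theta$ be the projection of $\hat v/(\kappa p_0)$ onto the cube. Integration by parts in $\theta$ gives
$$d=\mathbb E\langle\hat\theta-\theta,\ U+\nabla\ln\varpi(\theta)\rangle.$$
Since $\mathbb E_\theta U=0$, Cauchy–Schwarz yields
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{dH^2}{9+\pi^2}\ge\frac{dH^2}{19}.$$
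Also $\|\hat\theta-\theta\|^2\le4dH^2$. So for some $\theta$, the event $\|\hat\theta-\theta\|\ge H\sqrt d/6$ has probability at least $\frac14(\frac1{19}-\frac1{36})>\frac1{200}$. On this event $\|\hat v-\mathbb E\xi\|\ge a/6$. ∎

### E.1 Proof of Theorem 2.4

For (4) with identically distributed workers, $x^*=\mathbb E\xi/\mu$, so $\hat v=\mu\hat x$ estimates the mean. Since $\varepsilon\le1$, we have $\varrho\in[\rho_0/2,\rho_0]$, and the condition on $\delta$ in Lemma E.1 holds. Take
$$a=\min\Big\{\mu R,\ \tfrac\sigma4\max\{\varrho^{1-1/\alpha},\varrho\}\Big\}.$$
The lemma gives an admissible instance on which $\|\hat x-x^*\|\ge a/(6\mu)$ with probability at least $1/200$.

For the statistical term, take $a=\min\{\mu R,\frac\sigma2(2N)^{-(1-1/\alpha)}\}$ and a unit vector $v$. Consider the two laws under which $\xi=\pm2Nav$ with probability $1/(2N)$, and $\xi=0$ otherwise. Both satisfy Assumption 1.1, and their solutions are $\pm av/\mu$. Under either law all records vanish with probability at least $1/2$. So under one of them, $\|\hat x-x^*\|\ge a/\mu$ with probability at least $1/4$.

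The larger of the two bounds is at least $c\min\{R,\mathcal E_0/\mu\}$. The last claim follows from $f(\hat x)-f(x^*)=\frac\mu2\|\hat x-x^*\|^2$. ∎

### E.2 Proof of Theorem 2.5

Set $a=\min\{LR/2,\ \zeta\sqrt\varrho/114\}$ and $\mu=2a/R\le L$. Give worker $i$ a dataset consisting of $m$ copies of one vector $\xi_i$. Applying the privacy inequality $m$ times shows that the result is an $(m\varepsilon,me^{m\varepsilon}\delta)$-private protocol with one record per worker. By assumption, $me^{m\varepsilon}\delta\le1/n$.

Define $\varepsilon'$ by $e^{\varepsilon'}-1=\sqrt d/(\varrho\sqrt n)$. This quantity is at least $e^{m\varepsilon}$, so the one-record protocol is $(\varepsilon',1/n)$-private. Lemma E.1 applies to it with $p_0=\varrho$ and $H=1$. It gives a law with $\|\mathbb E\xi\|\le a$ and variance at most $16a^2/\varrho$ such that $\|\mu\hat x-\mathbb E\xi\|\ge a/6$ with probability at least $1/200$.

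Let $\bar\xi=\frac1n\sum_i\xi_i$. By Markov's inequality and $n\varrho\ge2\cdot10^6$, the bounds
$$\|\bar\xi-\mathbb E\xi\|^2\le\frac{12800a^2}{n\varrho}\le\frac{a^2}{144},\qquad \frac1n\sum_i\|\xi_i-\bar\xi\|^2\le\frac{12800a^2}\varrho\le\zeta^2$$
hold together with probability at least $1-1/400$. Hence there are fixed vectors $\xi_1,\dots,\xi_n$ satisfying both bounds for which $\|\mu\hat x-\bar\xi\|\ge a/12$ with probability at least $1/400$.

Let $\mathcal D_i$ be the point mass at $\xi_i$. This instance is noiseless, and its solution $x^*=\bar\xi/\mu$ has norm at most $R$. Since $F_i(x^*)=\bar\xi-\xi_i$, we have $\zeta_*\le\zeta$. With probability at least $1/400$,
$$f(\hat x)-f(x^*)\ge\frac\mu2\Big(\frac R{24}\Big)^2\ge c\min\{LR^2,\ R\zeta\sqrt\varrho\}.\qquad∎$$
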